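# From Independent to Stationary and Ergodic Functional Data: A Transfer Theorem for the Predictive Risk of Density and Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a class of densities on a complete separable metric space, with values between two positive constants $a$ and $b$. Take any estimator based on $n$ independent observations, and let $r(f)$ be its mean integrated square error at $f$. For $0<\varepsilon\le1$ and $N\ge Cbn/(a\varepsilon)$, we construct an estimator based on $N$ observations whose predictive risk is at most $(1+\varepsilon)r(f)$, for every $f$ in the class and every stationary process with marginal density $f$. The predictive risk is the excess quadratic score at the next observation. It equals the mean integrated square error for independent data, and the latter cannot itself be transferred. The bound needs no mixing or entropy condition and has no logarithmic factor or additive remainder. Each of the sample size orders $nb/a$ and $n/\varepsilon$ is necessary. We prove analogues for logarithmic loss under a Kullback–Leibler–Hellinger comparison and an envelope condition, for transition densities bounded above and below, and for bounded regression with sub-Gaussian innovations and a conditionally minorized design of known marginal law.

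**Keywords:** density estimation; regression estimation; stationarity; ergodicity; functional data; predictive risk; local entropy; wavelets

**MSC:** 62G07; 62G08; 62M20; 62C20; 60G10

## 1. Introduction

Curves cut from a single record are rarely independent, and mixing coefficients are hard to verify in a function space. It is therefore important to know how much of nonparametric statistics remains valid when the data are only stationary and ergodic. Didi, Al Harby and Bouzebda [1] asked this for one procedure, namely thresholding in the wavelet bases of Goh [2], which had been analyzed for independent functional data in [3]. We ask it for all procedures at once.

For the mean integrated square error (MISE), the answer is negative. No density or regression estimator is consistent for all ergodic processes [4,5], and Remark 1 below shows that the rate stated in Theorem 1 of [1] can fail under the hypotheses made there. Forecasting behaves better, because a sample that is atypical of the marginal law may still be informative about the next observation. Universally consistent forecasts exist [6], and rates are known under mixing conditions [7,8].

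Without mixing, the general method for obtaining rates is the online-to-batch conversion [9,10], with an average over windows of different lengths. It has been developed for stationary sources in [11–13] and for individual sequences in [14]. It bounds the risk by a cumulative regret divided by the sample size $N$. For independent data, that regret is a sum of risks at sample sizes $0,\dots,N-1$. The method therefore certifies at best a Cesàro mean
$$\frac{r_0(f)+\dots+r_{N-1}(f)}N \tag{1}$$
of risks for independent samples. This mean is governed by global entropy, whereas the risk at one sample size is governed by local entropy [15–19]. The gap is logarithmic for finite-dimensional models and can be exponential; see [20] and Section 5.1. For unrestricted Markov chains and hidden Markov models, the larger quantity is the true cost of prediction [11,12].

Our main result is that this cost disappears for bounded densities. If $a\le f\le b$, the entire risk function of any estimator for $n$ independent observations is attained, up to a factor $1+\varepsilon$, in one-step prediction from $O(bn/(a\varepsilon))$ observations of any stationary process. The benchmark in this prediction problem is the true marginal density. Since the comparison is pointwise in $f$, it carries over minimax rates, adaptivity, oracle inequalities, maxisets and exponential rates together. We know of no earlier transfer of this kind under stationarity alone.

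The proof has two parts. The first extracts from an arbitrary estimator a prior whose localized complexity is controlled by the risk of that estimator. The second compares two consecutive blocks of data. The loss caused by a misleading first block is matched by a gain on the second, given by the same functional, and stationarity cancels the two.

Several tools are borrowed. Localized priors are due to Catoni [10]; see [19] for sharp results under independence. Our net is a pointwise version of the packing arguments of [15,16]. Averages of pairs of candidates appear in the star and midpoint estimators [21,22]. Within a block we use Vovk's aggregating algorithm [23], and Lemma 3 is a density analogue of the mixability of the Brier score [24]. The final average over windows is that of [11,12,14].

Section 2 fixes the framework. Sections 3 and 4 treat densities and regression functions. Section 5 gives applications, Section 6 concludes, and the proofs are in Section 7.

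## 2. Predictive Risk and Reference Experiments

Let $\mathbf S$ be a complete separable metric space, for instance a space of curves, and let $\nu$ be a $\sigma$-finite Borel measure on it. Write $\|\cdot\|$ for the norm of $\mathbf H=L^2(\nu)$. The quadratic score is
$$\gamma(g,x)=\|g\|^2-2g(x).$$
Let $(X_i)$ be strictly stationary with marginal density $f\in\mathbf H$. An estimator $\widehat f_N$ is a bounded measurable function of $(X_1,\dots,X_N,x)$.

**Definition 1.** *The predictive risk of $\widehat f_N$ is*
$$\mathcal R(\widehat f_N)=\mathbb E\big[\gamma(\widehat f_N,X_{N+1})-\gamma(f,X_{N+1})\big].$$

For independent data, $\mathcal R(\widehat f_N)=\mathbb E\|\widehat f_N-f\|^2$. More generally, if $X_{N+1}$ has a conditional density $f^{\mathcal F_N}$ given the sample, with $\mathbb E\|f^{\mathcal F_N}\|^2<\infty$, then
$$\mathcal R(\widehat f_N)=\mathbb E\|\widehat f_N-f^{\mathcal F_N}\|^2-\mathbb E\|f-f^{\mathcal F_N}\|^2 .$$
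Thus $\mathcal R$ is what a forecaster loses by using $\widehat f_N$ in place of $f$. It can be negative, and it does not bound the MISE under dependence.

**Remark 1.** The MISE rate cannot be retained. Let $\psi$ be the Haar wavelet on $[0,1]$. Let $\xi_i$ be the signs of a centered stationary Gaussian sequence with correlations $\varrho_k=1/(1+\ln(1+|k|))$. Given $(\xi_i)$, draw the $X_i$ independently with densities $1+\xi_i\psi/2$. This process is ergodic, and $f=1$.

Its conditional densities are $1+\mathbb E[\psi(X_i)\mid X_1,\dots,X_{i-1}]\,\psi$. They lie in $[1/2,3/2]$, and their averages tend to $f$ by the ergodic theorem and the martingale strong law. Conditions (C.0) and (C.1) of [1] therefore hold. However, the arcsine formula gives $\mathbb E[\psi(X_i)\psi(X_j)]\ge\varrho_{i-j}/7$, so the empirical coefficient of $\psi$ has second moment at least $1/(7+7\ln N)$. Hard thresholding at a level of order $\sqrt{\ln N/N}$ removes only $O(\ln N/N)$ of this, and the MISE has no polynomial rate. The term responsible is the $o(1)$ discarded after Equation (47) of [1].

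We now describe the estimators to be transferred. Let $\mathcal D$ be a class of functions with a distance $d$. Unless stated otherwise, $d(f,g)=\|f-g\|$. For a probability measure $Q$ and a finite measure $\pi$, put $\mathrm{KL}(Q\|\pi)=\int\ln(dQ/d\pi)\,dQ$.

**Definition 2.** *A reference experiment of size $\kappa>0$ is a family $(Q_f)_{f\in\mathcal D}$ of probability measures on a measurable space $\mathcal Z$ such that*

**(Q)** $\quad\mathrm{KL}(Q_f\|Q_g)\le\kappa\,d^2(f,g)$ *for all* $f,g\in\mathcal D$.

*A reference estimator is a family of functions $(u_z)_{z\in\mathcal Z}$, at finite distance from $\mathcal D$, with $u_z(x)$ jointly measurable. Its risk is*
$$r(f)=\int d^2(u_z,f)\,Q_f(dz).$$

Two examples will be used.

* If every density in $\mathcal D$ is at least $a>0$, an i.i.d. sample of size $n$ satisfies (Q) with $\kappa=n/a$, because $\mathrm{KL}\le\chi^2$. Here $r$ is the MISE.
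* The Gaussian sequence $z_j=\langle f,\psi_j\rangle+\sqrt v\,\zeta_j$, with $(\psi_j)$ orthonormal and the $\zeta_j$ independent standard normal, satisfies (Q) with $\kappa=1/(2v)$. No lower bound on $f$ is needed.

## 3. The Density Estimation Problem

Our only assumption on the class $\mathcal D$ of densities is the following.

**(F.1)** There is a known constant $b$ such that $f\le b$ for all $f\in\mathcal D$.

### 3.1. Steps of the Construction

Truncating $u_z$ to $[0,b]$ and then projecting it onto the ball of radius $\sqrt b$ does not increase $r$. We therefore assume $0\le u_z\le b$ and $\|u_z\|^2\le b$. If $\inf_{\mathcal D}r=0$, Lemma 1 shows that $u_z$ is almost surely a fixed function, which we take as $\widehat f_N$. Otherwise, put $M=\lceil N/2\rceil$ and $\eta=1/(2b)$, and proceed as follows.

1. *A prior.* Call $g,h\in\mathcal D$ separated if $d^2(g,h)>16\max\{r(g),r(h)\}$. Among the points separated from all those already chosen, choose one whose risk is at most twice the infimum over these points, and repeat. By Lemma 1 this stops at a finite set $G$. Define
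$$\pi(dz)=\sum_{h\in G}e^{-16\kappa d^2(u_z,h)}Q_h(dz),\qquad K(z)=\int e^{-16\kappa d^2(u_z,u_{z'})}\pi(dz'). \tag{2}$$

2. *The first block.* Given $x_1,\dots,x_M$, put $L(z)=\sum_{i\le M}\gamma(u_z,x_i)$ and $Z=\int e^{-\eta L/2}d\pi$. Define a probability measure on pairs $\omega=(z,z')$ by
$$p(d\omega)=\frac{e^{-\eta L(z)/2}}{Z}\cdot\frac{e^{-16\kappa d_\omega^2}}{K(z)}\,\pi(dz)\,\pi(dz'),\qquad d_\omega=d(u_z,u_{z'}). \tag{3}$$

3. *The second block.* Let $g_\omega=(u_z+u_{z'})/2$. For $t=1,\dots,M$, let $\widetilde p_t$ be the probability measure proportional to $\exp\{-\eta\|g_\omega\|^2-\eta\sum_{s<t}\gamma(g_\omega,x_{M+s})\}\,p(d\omega)$, and put
$$\widehat g_t[x_1,\dots,x_{M+t-1}]=\Big(\int g_\omega^2\,\widetilde p_t(d\omega)\Big)^{1/2}.$$

4. *The average over windows.* Put
$$\widehat f_N=\frac1M\sum_{t=1}^M\widehat g_t[X_{N-M-t+2},\dots,X_N]. \tag{4}$$

### 3.2. Main Results

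**Theorem 1.** *Assume* **(F.1)** *and* **(Q)**, *and let $N\ge256\,b\kappa$. For every stationary process whose marginal density $f$ belongs to $\mathcal D$,*
$$\mathcal R(\widehat f_N)\le\Big(1+\frac{4480\,b\kappa}N\Big)\,r(f).$$
*In particular, suppose that $0<a\le f\le b$ on $\mathcal D$, and let $r$ be the MISE of any estimator based on $n$ i.i.d. observations. Then, for $0<\varepsilon\le1$,*
$$\mathcal R(\widehat f_N)\le(1+\varepsilon)\,r(f)\qquad\text{whenever } N\ge\frac{4480\,b\,n}{a\,\varepsilon}.$$

Ergodicity and the existence of conditional densities are not required.

To state the converse, let $\Gamma(n,N,\Lambda)$ be the infimum of the numbers $\Gamma$ with the following property. For every $(\mathbf S,\nu)$, every class with $a\le f\le b$ and $b/a\le\Lambda$, and every estimator based on $n$ i.i.d. observations, some $\widehat f_N$ satisfies $\mathcal R(\widehat f_N)\le\Gamma r(f)$ for all stationary ergodic processes with marginal density $f$ in the class. Theorem 1 gives $\Gamma(n,N,\Lambda)\le1+4480\Lambda n/N$ when $N\ge256\Lambda n$.

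**Theorem 2.** *For all $n,N\ge1$ and $\Lambda\ge3$,*
$$\Gamma(n,N,\Lambda)\ge\max\left\{1+\frac n{12(N+1)},\ \frac1{20}\exp\Big(\frac n{384}\min\Big\{1,\frac{\Lambda}{3(N+1)}\Big\}\Big)\right\}.$$

For fixed $\Lambda\ge3$ and $N\ge256\Lambda n$, the relative loss $\Gamma-1$ is thus of exact order $n/N$. If $n\to\infty$ and $N=o(\Lambda n)$, no bounded factor is possible.

For convex classes, the two minimax problems can be compared at the same sample size. Let $\mathcal R_N^{\rm iid}$ be the minimax MISE over $\mathcal D$ for $N$ i.i.d. observations. Let $\mathcal R_N^{\rm erg}$ be the minimax predictive risk over all stationary ergodic processes with marginal density in $\mathcal D$.

**Corollary 1.** *Suppose that $\mathcal D$ is convex, satisfies* **(F.1)**, *and contains one density $f_0\ge a>0$. Then, for every $N\ge1$,*
$$\mathcal R_N^{\rm iid}\le\mathcal R_N^{\rm erg}\le10^4\,\frac ba\,\mathcal R_N^{\rm iid}.$$

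Consequently, the local entropy formula for $\mathcal R_N^{\rm iid}$ obtained in [17] also gives the minimax predictive rate under ergodicity alone.

## 4. The Regression Estimation Problem

Let $(X_i,Y_i)$ be stationary in $\mathbf S\times\mathbb R$. As in [1], the law $\mu$ of $X_1$ is known. Here $d$ is the distance of $L^2(\mu)$, $\mathcal D$ is a class of functions bounded in absolute value by $B>0$, and $m(x)=\mathbb E[Y_1\mid X_1=x]$. Let $\mathcal F_i$ be generated by the first $i$ pairs, and let $\mathcal G_{i-1}$ be generated by $\mathcal F_{i-1}$ and $X_i$.

**(M.1)** The variable $\bar Y_i=\mathbb E[Y_i\mid\mathcal G_{i-1}]$ satisfies $|\bar Y_i|\le B$ and $\mathbb E[e^{s(Y_i-\bar Y_i)}\mid\mathcal G_{i-1}]\le e^{s^2/2}$ for all real $s$.

**(M.2)** For a known $c\in(0,1]$, almost surely $\mathbb P(X_i\in\cdot\mid\mathcal F_{i-1})\ge c\,\mu$.

We do not assume that $\bar Y_i=m(X_i)$, so the errors $Y_i-m(X_i)$ need not be martingale differences. By Hoeffding's lemma, (M.1) holds with $B=1$ whenever $|Y_i|\le1$, however dependent the responses are. This covers the indicator responses used for conditional distributions and curve discrimination. Condition (M.2) allows very long memory, as the process of Remark 1 shows.

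**Theorem 3.** *Assume* **(Q)**, *put $H=2+17B^2$, and let $N\ge256H\kappa/c$. There is an estimator $\widehat m_N$ such that, for every stationary process with $X_1\sim\mu$ and $m\in\mathcal D$ satisfying* **(M.1)** *and* **(M.2)**,
$$\mathbb E\big(Y_{N+1}-\widehat m_N(X_{N+1})\big)^2-\mathbb E\big(Y_{N+1}-m(X_{N+1})\big)^2\le\Big(1+\frac{2240H\kappa}N\Big)\,r(m).$$

The model of $n$ i.i.d. pairs with standard Gaussian errors satisfies (Q) with $\kappa=n/2$. Every estimator for that model is therefore transferred.

**Remark 2.** Condition (M.2) cannot be dropped, for the reason behind the lazy chains of [11]. Let $\mu$ be uniform on $\{0,1\}$, let $m$ take values $\pm1$, and let the errors be i.i.d. standard Gaussian and independent of the design. For an i.i.d. design, the risk can be made exponentially small. Now let the design change state with probability $1/(N+1)$ at each step. With probability at least $1/(e(N+1))$, the point $X_{N+1}$ has not been visited before. Averaging over the signs shows that every estimator has maximal risk at least $1/(e(N+1))$.

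## 5. Applications

### 5.1. Wavelet Rates and Faster Rates

Let $(\psi_j)_{j\ge1}$ be any orthonormal basis of $\mathbf H$, for instance a basis from [2] listed level by level. Put $\beta_j=\langle f,\psi_j\rangle$.

**Corollary 2.** *There are an absolute constant $C$ and an estimator, depending only on $N$, $b$ and the basis, such that for every stationary process with marginal density $f\le b$,*
$$\mathcal R(\widehat f_N)\le C\Big[\frac bN+\sum_{j\ge1}\min\Big\{\beta_j^2,\frac{b\ln(j+1)}N\Big\}\Big].$$
*Suppose that $\#\{j:|\beta_j|\ge t\}=O(t^{-2(1-\theta)})$ for some $\theta\in(0,1)$, and that $\sum_{j>D}\beta_j^2=O(D^{-s})$ for some $s>0$. Then the bound is $O((\ln N/N)^\theta)$.*

When the level sizes grow geometrically, these conditions hold on the space $\mathcal B_\infty^{\theta/2}\cap\mathcal W^{2(1-\theta)}$ of [1]. The rate sought there is thus attained for the predictive risk, without their conditions (C.0), (C.1), (E.1) and (E.2).

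For such rates, the Cesàro mean (1) has the same order as the risk. The next two examples are beyond its reach. Both use the Gaussian sequence with $v=128b/N$, for which Theorem 1 gives $\mathcal R\le18.5\,r(f)$.

* If $\mathcal D$ lies in a subspace of dimension $D$, the projection estimator gives $\mathcal R(\widehat f_N)\le2368\,bD/N$, with no factor $\ln N$.
* Divide $[0,1]$ into $J$ equal cells. Let $\mathcal D$ consist of the $2^J$ densities equal to $3/2$ on the left or right half of each cell and to $1/2$ on the other half. Estimating each sign separately gives $\mathcal R(\widehat f_N)\le10\,e^{-N/(1536J)}$. In contrast, the maximum of (1) over $\mathcal D$ is at least $(1-e^{-N/J})J/(4N)$, because an unvisited cell contributes $1/(4J)$ to the average risk.

### 5.2. Logarithmic Loss and Time Series Prediction

The method also applies to unbounded densities, and to benchmarks that use the last $k$ curves. Let $f(\cdot\mid s)$, $s\in\mathbf S^k$, be the conditional density of $X_{k+1}$ given $(X_1,\dots,X_k)=s$. For $k=0$ it is the marginal density. We consider two settings.

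**(L.1)** Here $k=0$, $d(f,g)=\|\sqrt f-\sqrt g\|$, and (Q) holds. The $u_z$ are positive densities with $|\ln u_z-\ln u_{z'}|\le F$ for all $z,z'$, where $F$ is finite and integrable under each $f\in\mathcal D$.

**(L.2)** Here $k\ge1$ and $\nu$ is a probability measure. The elements of $\mathcal D$ and the $u_z$ are transition densities of order $k$ with values in $[a,b]$, where $a>0$. The measure $Q_f$ is the law of an initial state drawn from $\nu^{\otimes k}$, followed by $n$ transitions of the Markov chain with kernel $f$.

Let $\mu_f$ be the invariant law of that chain, which is unique by Doeblin's condition, and put
$$\bar r(f)=\iint\mathrm{KL}\big(f(\cdot\mid s)\,\|\,u_z(\cdot\mid s)\big)\,\mu_f(ds)\,Q_f(dz).$$
The integral in $s$ is absent when $k=0$.

**Theorem 4.** *Let $0<\varepsilon\le1$. Assume either* **(L.1)** *with $N\ge2240\kappa/\varepsilon$, or* **(L.2)** *with $N\ge C(a,b,k)\,n/\varepsilon$. There is a probability density $\widehat f_N$, depending on $X_1,\dots,X_N$ and not necessarily bounded, such that*
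$$\mathbb E\ln\frac{f(X_{N+1}\mid X_{N-k+1},\dots,X_N)}{\widehat f_N(X_{N+1})}\le(1+\varepsilon)\,\bar r(f)$$
*for every stationary process whose conditional density $f$ of order $k$ belongs to $\mathcal D$.*

Under (L.2), the observed process need not be Markov or mixing. A risk bound proved for these uniformly ergodic chains thus extends to all stationary processes with the same $(k+1)$-dimensional marginal.

Setting (L.1) includes mixtures of standard Gaussian densities with means in a fixed ball of $\mathbb R^q$, with estimators taking values in this class. Theorem 1 of [18] gives $\mathrm{KL}\le Cd^2$ there, with $C$ depending on the radius and on $q$. The risk for $n$ independent observations, shown in [18] to be governed by local entropy, is therefore attained from $O(n)$ stationary observations.

### 5.3. Slowly Varying Marginals

An extension to locally stationary data is proposed in [1]. The inequality behind Theorem 1 holds for each sample path, which gives the following result in that direction.

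**Corollary 3.** *Assume* **(F.1)**, **(Q)**, *$N\ge256\,b\kappa$, and $r\le r^*$ on $\mathcal D$. Let $(X_i)$ be any process, with arbitrary dependence, whose marginal densities $f_i\in\mathcal D$ satisfy $\|f_{i+1}-f_i\|\le\delta$. Let $\widehat f^{(i)}$ be the estimator $\widehat f_N$ computed from $X_{i-N},\dots,X_{i-1}$. Then*
$$\limsup_{T\to\infty}\frac1T\sum_{i=N+1}^T\mathbb E\big[\gamma(\widehat f^{(i)},X_i)-\gamma(f_i,X_i)\big]\le\big(\sqrt{r^*}+N\delta\big)^2+\frac{4480\,b\kappa}N\,r^*.$$

## 6. Concluding Remarks

For densities bounded above and below, and for one-step predictive risk, independence is worth only a constant factor in sample size. This is true for each estimator and at each density. The transferred estimator is a new procedure built from the original one, and we make no claim that it can be computed efficiently. The numerical constants have not been optimized. Theorem 2 shows separately that the factors $b/a$ and $1/\varepsilon$ are necessary, and we do not know whether their product is.

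## 7. Proofs

We use two standard consequences of Jensen's inequality. For probability measures $Q,Q',\rho,p$, an event $E$ and a bounded function $\varphi$,
$$\mathrm{KL}(Q\|Q')\ge Q(E)\ln\frac1{Q'(E)}-\ln2, \tag{5}$$
$$-\ln\int e^{-\varphi}dp\le\int\varphi\,d\rho+\mathrm{KL}(\rho\|p). \tag{6}$$

### 7.1. Proof of Theorem 1

The first two lemmas do not depend on the loss. They require only (Q) and that $d$ be bounded on $\mathcal D\cup\{u_z:z\in\mathcal Z\}$.

**Lemma 1.** *If $\inf_{\mathcal D}r=0$, there is $z_0$ such that $d(u_z,u_{z_0})=0$ almost surely under every $Q_f$. If $\inf_{\mathcal D}r>0$, the selection in Step 1 stops, and the objects in (2) satisfy*
$$\mathrm{KL}(Q_f\|\pi)+\int\ln K\,dQ_f\le1120\,\kappa\,r(f)\qquad\text{for all } f\in\mathcal D.$$

In the first case, the fixed function $u_{z_0}$ has predictive risk equal to the reference risk, and all our upper bounds are immediate. From now on we assume the second case.

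**Lemma 2.** *Let $L,L'$ be bounded measurable functions on $\mathcal Z$, and let $\eta,\lambda>0$ satisfy $\lambda M\ge16\kappa/\eta$. Define $Z$ and $p$ from $L$ as in (3), and put $Z'=\int e^{-\eta L'/2}d\pi$. For $f\in\mathcal D$, let*
$$\rho(d\omega)=Q_f(dz)\,\frac{e^{-\eta L'(z')/2}}{Z'}\,\pi(dz'),$$
$$\Psi=\int\Big[\frac{L'(z)+L'(z')}2-\lambda Md_\omega^2\Big]d\rho+\frac{\mathrm{KL}(\rho\|p)}\eta .$$
*Then*
$$\Psi\le\int\frac{L+L'}2\,dQ_f+\frac{1120\,\kappa\,r(f)+\ln Z-\ln Z'}\eta .$$

**Lemma 3.** *With $\eta=1/(2b)$, the functions of Step 3 satisfy, for all $x_1,\dots,x_{2M}$,*
$$\sum_{t=1}^M\gamma(\widehat g_t,x_{M+t})\le-\frac1\eta\ln\int\exp\Big\{-\eta\sum_{t=1}^M\gamma(g_\omega,x_{M+t})\Big\}\,dp .$$

#### 7.1.1. Deduction of the Theorem

Put $L'(z)=\sum_{t\le M}\gamma(u_z,x_{M+t})$. The parallelogram identity gives
$$\sum_{t=1}^M\gamma(g_\omega,x_{M+t})=\frac{L'(z)+L'(z')}2-\frac M4\,d_\omega^2 .$$
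Since $M\ge128\,b\kappa$, Lemma 2 applies with $\lambda=1/4$. Together with Lemma 3 and (6), it gives, for all $x_1,\dots,x_{2M}$ and all $f\in\mathcal D$,
$$\sum_{t=1}^M\gamma(\widehat g_t,x_{M+t})\le\frac12\sum_{i=1}^{2M}\int\gamma(u_z,x_i)\,Q_f(dz)+2240\,b\kappa\,r(f)+2b(\ln Z-\ln Z'). \tag{7}$$

Now let $x_i=X_i$, and let $f$ be the marginal density. The variables $\ln Z$ and $\ln Z'$ are the same bounded function of two blocks with the same law, so their expectations cancel. Moreover, $\mathbb E\gamma(u_z,X_i)=\|u_z-f\|^2-\|f\|^2$. By convexity of $\gamma(\cdot,x)$, and by stationarity applied to each term of (4),
$$\begin{aligned}\mathbb E\gamma(\widehat f_N,X_{N+1})&\le\frac1M\sum_{t=1}^M\mathbb E\gamma\big(\widehat g_t[X_1,\dots,X_{M+t-1}],X_{M+t}\big)\\&\le r(f)-\|f\|^2+\frac{2240\,b\kappa}M\,r(f).\end{aligned} \tag{8}$$
Since $\mathbb E\gamma(f,X_{N+1})=-\|f\|^2$ and $M\ge N/2$, the first assertion follows. The second is the case $\kappa=n/a$. □

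#### 7.1.2. Proofs of the Lemmas

**Proof of Lemma 1.** Suppose first that $r(f_j)\to0$. Choose $t_j\downarrow0$ with $r(f_j)/t_j^2\to0$, and let $A_j=\{z:d(u_z,f_j)>t_j\}$. Then $Q_{f_j}(A_j)\to0$. Fix $f\in\mathcal D$. Since $\mathrm{KL}(Q_f\|Q_{f_j})$ is bounded, (5) gives $Q_f(A_j)\to0$. By the triangle inequality, $d(u_z,u_{z'})=0$ almost surely under $Q_f\otimes Q_f$. Fubini's theorem provides $z_0$. It works for all $Q_g$, because (Q) makes these measures equivalent.

Now let $\inf r>0$. For $h\in\mathcal D$, put $E_h=\{z:d^2(u_z,h)\le4r(h)\}$, so that $Q_h(E_h)\ge3/4$. Let $g$ and $h$ be separated. On $E_h$ we have $d(u_z,h)<d(g,h)/2$, and hence
$$d(u_z,g)>d(g,h)/2>2\sqrt{r(g)}. \tag{9}$$
Thus $E_g$ and $E_h$ are disjoint, and $Q_g(E_h)\le1/4$. By (Q) and (5),
$$\kappa d^2(g,h)\ge\frac34\ln\frac1{Q_g(E_h)}-\ln2\ge\frac14\ln\frac1{Q_g(E_h)}\ge\frac{\ln2}2>\frac13 .$$
It follows that $Q_g(E_h)\ge e^{-4\kappa d^2(g,h)}$ and, by (9), that $d^2(u_z,g)>1/(12\kappa)$ on $E_h$. For any finite, pairwise separated set $G$ and any $g\in G$, disjointness and Markov's inequality now give
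$$\sum_{h\in G\setminus\{g\}}e^{-4\kappa d^2(g,h)}\le Q_g\Big(d^2(u_z,g)>\frac1{12\kappa}\Big)\le\min\{1,12\kappa r(g)\}. \tag{10}$$
Since $d$ is bounded, (10) bounds the cardinality of $G$. The selection therefore stops.

Fix $f\in\mathcal D$, and let $g$ be the first selected point from which $f$ is not separated. The point $f$ was eligible when $g$ was selected. Hence
$$r(g)\le2r(f),\qquad d^2(f,g)\le32\,r(f),$$
and Minkowski's inequality gives $\int d^2(u_z,g)\,dQ_f\le(1+\sqrt{32})^2r(f)$.

Apply $d^2(x,y)\le2d^2(x,w)+2d^2(w,y)$ twice, and then (10):
$$K(z)\le\sum_{h\in G}e^{-8\kappa d^2(u_z,h)}\le e^{8\kappa d^2(u_z,g)}\sum_{h\in G}e^{-4\kappa d^2(g,h)}\le e^{8\kappa d^2(u_z,g)+12\kappa r(g)} .$$
Keeping only the term $h=g$ in $\pi$ gives
$$\mathrm{KL}(Q_f\|\pi)\le\kappa d^2(f,g)+16\kappa\int d^2(u_z,g)\,dQ_f .$$
The quantity in the lemma is therefore at most
$$\big[32+24(1+\sqrt{32})^2+24\big]\kappa r(f)\le1120\,\kappa r(f).\qquad\square$$

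**Proof of Lemma 2.** By the definitions of $\rho$ and $p$,
$$\ln\frac{d\rho}{dp}=\ln\frac{dQ_f}{d\pi}(z)+\ln K(z)+\frac\eta2\big(L(z)-L'(z')\big)+16\kappa d_\omega^2+\ln Z-\ln Z'.$$
Substitute this into $\Psi$. The terms in $L'(z')$ cancel, and the coefficient of $d_\omega^2$ is $16\kappa/\eta-\lambda M\le0$. Lemma 1 bounds the integral of the first two terms. □

**Proof of Lemma 3.** Let $p_t$ be the probability measure proportional to $\exp\{-\eta\sum_{s<t}\gamma(g_\omega,x_{M+s})\}\,p$. Put $c_t=\int e^{-\eta\|g_\omega\|^2}dp_t$, so that $\widetilde p_t=c_t^{-1}e^{-\eta\|g_\omega\|^2}p_t$. Since $\|\widehat g_t\|^2=\int\|g_\omega\|^2d\widetilde p_t$, Jensen's inequality gives
$$c_t^{-1}=\int e^{\eta\|g_\omega\|^2}d\widetilde p_t\ge e^{\eta\|\widehat g_t\|^2}.$$
The function $v\mapsto e^{\sqrt v/b}$ is concave on $[0,b^2]$, because its second derivative has the sign of $\sqrt v-b$. As $2\eta=1/b$ and $0\le g_\omega\le b$, we obtain, for every $x$,
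$$\int e^{-\eta\gamma(g_\omega,x)}dp_t=c_t\int e^{g_\omega(x)/b}\,d\widetilde p_t\le c_t\,e^{\widehat g_t(x)/b}\le e^{-\eta\gamma(\widehat g_t,x)}.$$
Take $x=x_{M+t}$ and multiply over $t$. The left sides telescope to the integral in the lemma. □

### 7.2. Proof of Theorem 2

For $s=\pm1$, let $P_s$ have density $1+\frac s2\operatorname{sign}(\xi_1+\dots+\xi_{N+1})$ with respect to the uniform law on $\{-1,1\}^{N+1}$, where $\operatorname{sign}0=0$. This law is exchangeable and charges every point. It is therefore the block law of a stationary, irreducible and aperiodic Markov chain $(\xi_i)$ of order $N$. The average of $P_1$ and $P_{-1}$ is uniform.

The mean of $\xi_i$ is $s\tau$, where $\tau=\mathbb E|U|/(2(N+1))$ and $U$ is a sum of $N+1$ independent uniform signs. From $(\mathbb EU^2)^3/\mathbb EU^4\le(\mathbb E|U|)^2\le\mathbb EU^2$ we get
$$\frac1{12(N+1)}\le\tau^2\le\frac1{4(N+1)} .$$

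*First bound.* On $[0,1]$, let $f_s=1+s\tau\psi$, with $\psi$ the Haar wavelet. These densities lie in $[1/2,3/2]$. For i.i.d. data, put $\bar\psi=n^{-1}\sum_i\psi(X_i)$ and $w=n\tau^2/(1+n\tau^2)$. The estimator $1+w\bar\psi\,\psi$ has MISE at most
$$(1-w)^2\tau^2+\frac{w^2}n=\frac{\tau^2}{1+n\tau^2}.$$

Given the chain $(\xi_i)$, draw the $X_i$ independently with densities $1+\xi_i\psi$. This process is stationary and ergodic, with marginal density $f_s$. After averaging over $s$, the variables $X_1,\dots,X_{N+1}$ are i.i.d. uniform. The average predictive risk of any estimator is therefore $\mathbb E\|\widehat f_N-1\|^2+\tau^2\ge\tau^2$. Hence $\Gamma\ge1+n\tau^2$.

*Second bound.* Put $\ell=\min\{\Lambda/3,N+1\}\ge1$ and $\alpha=\tau\sqrt\ell/2\le1/4$. On $[0,1+\ell]$ with Lebesgue measure, let $f_0$ equal $1/2$ on $[0,1]$ and $1/(2\ell)$ on $(1,1+\ell]$. Let $\chi_1$ and $\chi_2$ equal $\pm1$ on the two halves of the first and second interval, respectively, and zero elsewhere. For $s=\pm1$, put
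$$f_s=f_0(1+s\tau\chi_1+s\alpha\chi_2).$$
These densities lie in $[1/(4\ell),3/4]$, so $b/a\le\Lambda$. By orthogonality,
$$\|f_s\|^2-\|f_0\|^2=\|f_s-f_0\|^2=\frac{\tau^2}4+\frac{\alpha^2}{4\ell}=\frac{5\tau^2}{16}.$$
For i.i.d. data, estimate $s$ by the sign of $\sum_i\chi_2(X_i)$, whose terms have mean $s\alpha/2$. By Hoeffding's inequality, the plug-in estimator has MISE at most $\frac54\tau^2e^{-n\alpha^2/8}$.

Let $(I_i)$ be a stationary chain on $\{0,1\}$, independent of $(\xi_i)$, that changes state with probability $\delta\in(0,1)$. Given both chains, draw the $X_i$ independently with density
$$f_0(1+\xi_i\chi_1)\ \text{ if } I_i=0,\qquad f_0(1+s\tau\chi_1+2s\alpha\chi_2)\ \text{ if } I_i=1.$$
This process is stationary and ergodic, with marginal density $f_s$.

Fix an estimator, average over $s$, and let $\delta\to0$. The score is bounded, and in the limit $I_1,\dots,I_{N+1}$ are all $0$ or all $1$, each with probability $1/2$. In the first case the observations are i.i.d. with density $f_0$, so the expected score is at least $-\|f_0\|^2$. In the second they are i.i.d. given $s$, and the expected score is at least
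$$-\|f_0\|^2-\frac{\tau^2}4-\frac{\alpha^2}\ell=-\|f_0\|^2-\frac{\tau^2}2 .$$
The supremum of the predictive risk is thus at least $5\tau^2/16-\tau^2/4=\tau^2/16$. Hence $\Gamma\ge e^{n\alpha^2/8}/20$, and $\alpha^2/8\ge\ell/(384(N+1))$. □

### 7.3. Proof of Theorem 3

Truncate $u_z$ to $[-B,B]$, and put $\ell_i(g)=(Y_i-g(X_i))^2$. Let $L(z)$ and $L'(z)$ be the sums of $\ell_i(u_z)$ over $1\le i\le M$ and $M<i\le2M$, where $M=\lceil N/2\rceil$. Define $p$ by (3) with $\eta=1/H$.

Put $\eta_1=1/(2+16B^2)$. Let $p_t$ be the probability measure proportional to $\exp\{-\eta_1\sum_{s<t}\ell_{M+s}(g_\omega)\}\,p$, and put $\widehat g_t=\int g_\omega\,dp_t$. Define $\widehat m_N$ by the average over windows (4).

Fix $i=M+t$. Put $\Delta_\omega=g_\omega(X_i)-\widehat g_t(X_i)$ and $s_\omega=2\eta_1(\bar Y_i-\widehat g_t(X_i))\Delta_\omega$. Then
$$|s_\omega|\le\tfrac12,\qquad s_\omega^2\le16\eta_1^2B^2\Delta_\omega^2=\eta_1(1-2\eta_1)\Delta_\omega^2,\qquad\int s_\omega\,dp_t=0 .$$
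By (M.1) and the inequality $e^{s-s^2}\le1+s$ for $s\ge-1/2$,
$$\mathbb E\Big[\int e^{\eta_1(\ell_i(\widehat g_t)-\ell_i(g_\omega))}dp_t\,\Big|\,\mathcal G_{i-1}\Big]\le\int e^{s_\omega-\eta_1(1-2\eta_1)\Delta_\omega^2}\,dp_t\le1 .$$
The product over $t$ of the integrals on the left telescopes, so
$$\mathbb E\int\exp\Big\{\eta_1\sum_t\big(\ell_{M+t}(\widehat g_t)-\ell_{M+t}(g_\omega)\big)\Big\}\,dp\le1. \tag{11}$$

Next put $V_i(\omega)=(u_z-u_{z'})^2(X_i)/4\in[0,B^2]$. Since $e^{-v}\le1-v/2$ on $[0,1]$, condition (M.2) gives $\mathbb E[e^{-V_i/B^2}\mid\mathcal F_{i-1}]\le e^{-cd_\omega^2/(8B^2)}$. As $p$ is $\mathcal F_M$-measurable,
$$\mathbb E\int\exp\Big\{B^{-2}\Big(\frac{cM}8d_\omega^2-\sum_tV_{M+t}\Big)\Big\}\,dp\le1. \tag{12}$$

By Jensen's inequality, the logarithms of the integrals in (11) and (12) have nonpositive expectation. Apply (6) to each, with the measure $\rho$ of Lemma 2 for $f=m$:
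$$\mathbb E\sum_t\ell_{M+t}(\widehat g_t)\le\mathbb E\int\sum_t\ell_{M+t}(g_\omega)\,d\rho+\eta_1^{-1}\,\mathbb E\,\mathrm{KL}(\rho\|p),$$
$$\mathbb E\int\Big(\frac{cM}8d_\omega^2-\sum_tV_{M+t}\Big)d\rho\le B^2\,\mathbb E\,\mathrm{KL}(\rho\|p).$$
All these variables, and also $\ln Z$ and $\ln Z'$, are bounded in absolute value by a constant times $1+\sum_{i\le2M}Y_i^2$. They are therefore integrable.

We have $\sum_t\ell_{M+t}(g_\omega)=\frac12(L'(z)+L'(z'))-\sum_tV_{M+t}$ and $\eta_1^{-1}+B^2=H$. The two inequalities thus give
$$\mathbb E\sum_t\ell_{M+t}(\widehat g_t)\le\mathbb E\Psi\qquad\text{with }\lambda=c/8 .$$
The hypothesis on $N$ ensures that $\lambda M\ge16\kappa H$. Apply Lemma 2, and use $\mathbb E\ln Z=\mathbb E\ln Z'$ and $\mathbb E\ell_i(u_z)=\mathbb E\ell_1(m)+d^2(u_z,m)$. This gives
$$\mathbb E\Psi\le M\big(\mathbb E\ell_1(m)+r(m)\big)+1120\,H\kappa\,r(m).$$
Convexity and stationarity finish the proof as in (8). □

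### 7.4. Proof of Theorem 4

We may assume $\bar r(f)<\infty$. Put $M=\lceil(N-k)/2\rceil$ and $\eta=1$. Index the process from $1-k$, and let $S_i=(X_{i-k},\dots,X_{i-1})$. Let $L(z)$ and $L'(z)$ be the sums of $\ln(f/u_z)(X_i\mid S_i)$ over $1\le i\le M$ and $M<i\le2M$. The unknown $f$ cancels in (3), so $p$ depends only on the data. In both settings $\sup_z|L(z)|$ has an integrable majorant, and hence $\ln Z$ is integrable.

We first find $\lambda>0$ such that, for every pair $\omega$ and every initial state,
$$\int\prod_{t=1}^M\sqrt{u_zu_{z'}}\,(y_t\mid s_t)\ \nu^{\otimes M}(dy)\le e^{-\lambda Md_\omega^2}, \tag{13}$$
where $s_t$ consists of the $k$ values preceding $y_t$. Under (L.1), the left side is $(1-d_\omega^2/2)^M$, so $\lambda=1/2$ works. Also $r\le\bar r$ in this case.

Under (L.2), let $d$ be the distance of $L^2(\nu^{\otimes(k+1)})$. Each state of the reference chain has density at most $b^k$. The chain rule and $\mathrm{KL}\le\chi^2$ therefore give (Q) with $\kappa=nb^k/a$. The law of $S_i$ is invariant for the kernel $f$, so it equals $\mu_f$. Applying $k$ transitions shows that $\mu_f\ge a^k\nu^{\otimes k}$. Since $\mathrm{KL}$ dominates the squared Hellinger distance, and $(\sqrt x-\sqrt y)^2\ge(x-y)^2/(4b)$ on $[0,b]$, we get $r\le4ba^{-k}\bar r$.

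Still under (L.2), the kernel $\sqrt{u_zu_{z'}}$ is at least $a$. Its mass at a state $s$ is at most
$$1-\frac1{8b}\int(u_z-u_{z'})^2(x\mid s)\,\nu(dx).$$
After $k$ steps it produces a subprobability measure dominating $a^k\nu^{\otimes k}$. After $k+1$ steps the mass is therefore at most $1-a^kd_\omega^2/(8b)$, whatever the initial state. Iterating proves (13) with $\lambda=a^k/(16b(k+1))$, provided $M\ge k+1$.

In both settings, let $q$ be the probability density on $\mathbf S^M$ proportional to
$$\int e^{\lambda Md_\omega^2}\prod_{t=1}^M\sqrt{u_zu_{z'}}\,(y_t\mid s_t)\ p(d\omega),\qquad s_1=S_{M+1}.$$
By (13), this expression has total mass at most one, so $q$ dominates it. Let $\widehat g_t$ be the successive conditional densities of $q$, and define $\widehat f_N$ by (4), with each window lengthened by $k$. By (6),
$$\sum_{t=1}^M\ln\frac{f(X_{M+t}\mid S_{M+t})}{\widehat g_t(X_{M+t})}\le-\ln\int e^{\lambda Md_\omega^2-(L'(z)+L'(z'))/2}\,dp\le\Psi .$$

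Each term on the left is integrable. Under (L.2), it is bounded. Under (L.1), fix any $z_0$. The density $\widehat g_t$ is a mixture of normalized functions $\sqrt{u_zu_{z'}}$, whose masses lie between $\int e^{-F}u_{z_0}d\nu>0$ and $1$. Hence $|\ln(\widehat g_t/u_{z_0})|\le F+O(1)$, and $\ln(f/u_{z_0})$ is integrable under $f$ because $\bar r(f)<\infty$.

For a suitable $C(a,b,k)$, the hypothesis on $N$ gives $M\ge\max\{k+1,16\kappa/\lambda\}$. Lemma 2, stationarity and convexity of $-\ln$ then bound the risk by $\bar r(f)+1120\,\kappa\,r(f)/M$. By the comparisons between $r$ and $\bar r$, this is at most $(1+\varepsilon)\bar r(f)$. □

### 7.5. Proofs of the Corollaries

**Proof of Corollary 1.** The first inequality holds because i.i.d. processes are ergodic. For the second, put $t=\sqrt{a/(512b)}$, and let $Q_f$ be the law of $N$ independent observations with density $f_0+t(f-f_0)$. This density belongs to $\mathcal D$ and is at least $a/2$. Hence (Q) holds with $\kappa=2Nt^2/a=N/(256b)$.

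If an estimator $\widetilde f$ has maximal MISE $R$ on $\mathcal D$, then $u=f_0+(\widetilde f-f_0)/t$ has reference risk at most $R/t^2$. Theorem 1 gives a predictive risk at most $18.5\cdot512\,(b/a)R\le10^4(b/a)R$. □

**Proof of Corollary 2.** Use the Gaussian sequence with $v=128b/N$, and soft-threshold $z_j$ at $\sqrt{4v\ln(j+1)}$. By the Borel–Cantelli lemma, almost surely only finitely many coefficients survive. Put $u_z=0$ on the exceptional set.

Soft thresholding at level $t$ estimates a mean $\beta$ in standard Gaussian noise with risk at most $e^{-t^2/2}+\min\{\beta^2,1+t^2\}$; see [25]. Therefore
$$r(f)\le v+\sum_j\min\big\{\beta_j^2,\ v(1+4\ln(j+1))\big\},$$
and Theorem 1 gives the first assertion. For the second, the indices $j>N^{1/s}$ contribute $O(1/N)$. With $h^2$ a suitable multiple of $\ln N/N$, the others contribute at most
$$\sum_j\min\{\beta_j^2,h^2\}=\int_0^h2t\,\#\{j:|\beta_j|\ge t\}\,dt=O(h^{2\theta}).\qquad\square$$

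**Proof of Corollary 3.** Apply (7) to $X_{s-M+1},\dots,X_{s+M}$ with $f=f_s$. For $|i-s|\le M$, Minkowski's inequality gives
$$\mathbb E\int\gamma(u_z,X_i)\,dQ_{f_s}=\int\|u_z-f_i\|^2dQ_{f_s}-\|f_i\|^2\le\big(\sqrt{r^*}+N\delta\big)^2+\mathbb E\gamma(f_i,X_i).$$
Sum over $M\le s\le T-M$ and divide by $M$. The terms $\ln Z-\ln Z'$ telescope, leaving a quantity bounded independently of $T$. Apart from a bounded number of indices at the two ends, each $i$ has total weight one on both sides. By convexity, its contribution on the left is at least $\mathbb E\gamma(\widehat f^{(i)},X_i)$. Divide by $T$ and let $T\to\infty$. □
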